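# Beating Advanced Composition via Stability: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on $n$ private examples is kept secret and used to answer queries that arrive online. If one example moves the model by $O(1/n)$ in some norm, the advanced composition theorem permits about $n^2$ differentially private answers. We determine the norms in which one can do better, with no bound on the dimension. The queries are arbitrary, adaptively chosen mechanisms, each private with respect to the norm. Every answer must keep its prescribed distribution up to a factor close to one.

We prove that $\omega(n^2)$ queries can be answered **if and only if the norm is superreflexive**, that is, if and only if its unit ball is online learnable. The lower bound covers even norms into which the Hamming cube does not embed. For the standard norms we find the exact order: $\Theta(n^{2\min(p,2)})$ queries on the unit ball of $\ell_p$ or of the Schatten $p$-class, for $1\le p<\infty$. We apply the results to soft-label prediction with on-average stable learners.

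## 1 Introduction

We study how many predictions can be privately obtained from a stable learner. Bassily, Thakkar and Thakurta [BTT18] proposed to treat the learner as a black box, keep its output secret, and rely on stability alone. Their algorithms answer confident queries almost for free and pay a factor $\sqrt T$ in sample size for $T$ unconfident ones. The square root comes from advanced composition [DRV10].

Stability appears in two forms in [BTT18]. The private algorithm assumes that each prediction is stable. The analysis of stochastic gradient descent (SGD) concerns the norm of the whole parameter vector. The two forms are treated there as interchangeable. Under the first, reconstruction and tracing attacks show that the square root is necessary [DN03, DSSUV15]. This leaves a basic question about the model-agnostic approach: *which kinds of stability give more than the composition theorem?*

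We answer this question for every norm. Suppose that one example moves the model $w$ by at most $\Delta$. A query asks for a sample from a distribution $q(\cdot\mid w)$ whose log-probabilities are Lipschitz in $w$. Examples are a label or token drawn from a softmax, and a run of the exponential mechanism. One such answer is $\Delta$-differentially private, and composition allows about $\Delta^{-2}$ of them. We let the algorithm alter each answer probability by a factor $e^{\pm\gamma}$, for a small constant $\gamma$.

**Algorithmic idea:** Composition is tight when many queries reveal the same difference $w-w'$. Our algorithms answer from a slightly displaced model, and put the displacement in the directions that earlier answers have probed. Further queries in those directions mostly reveal the displacement. For nonlinear queries the directions themselves depend on the secret model, so they must be chosen stably too.

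**Our Techniques:** For a general superreflexive norm, the proof runs an imaginary online learner that tries to learn $w-w'$. The algorithm adds noise along every hypothesis this learner could hold. For the lower bound, we show that any other norm can simulate an arbitrary neighbor relation on datasets. The simulation uses a locally tree-like cover of the neighbor graph. Averaging and Ramsey's theorem then show that a private algorithm gains nothing from knowing its position in the cover.

### 1.1 Our Contributions

In the informal statements, $\Delta=1/n$ and $\epsilon,\delta,\gamma$ are small constants.

**A characterization.** A space is superreflexive exactly when online linear optimization over its unit ball, against functionals of norm at most one, admits sublinear regret [Pis75, ST10].

**Informal Theorem 1.1** (Corresponding to Theorem 4.3). *In every superreflexive space, $\Omega(n^2\log^c n)$ adaptive queries can be answered privately, for some $c>0$ depending on the space. In every other Banach space, only $O(n^2)$ can.*

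**Sharp rates.** For the usual norms the gain is polynomial.

**Informal Theorem 1.2** (Corresponding to Theorem 4.4). *The largest number of queries is $\Theta(n^{2p})$ on $\ell_p$ for $1\le p\le2$. It is $\Theta(n^{2\min(p,2)})$ on the unit ball of $\ell_p$ or of the Schatten class $S_p$, for $1\le p<\infty$.*

These bounds do not depend on the number of possible answers. For smooth queries in Euclidean space, the algorithm just samples an answer and takes one SGD step on it.

**Soft-label classification.** For learners whose Euclidean parameters are stable on average, $\tilde O(m^{1/4}/\epsilon)$ sub-samples suffice for $m$ soft-label queries (Theorem 5.1). When the predictions are unconfident, [BTT18] uses $\tilde O(\sqrt m/\epsilon)$.

**Scope.** We do not know whether the gain is polynomial in every superreflexive space. Our treatment of non-smooth queries is not computationally efficient. The lower bounds concern algorithms that see the data only through the model, and the general one uses models of unbounded norm.

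### 1.2 Comparison with Relevant Prior Work

**Composition and query release:** Our queries are the metrically private mechanisms of [CABP13]. Advanced composition is essentially optimal when mechanisms are run unchanged [KOV15]. Online learning is known to help with many queries given a bounded data universe or linear structure [HR10, GRU12, Ull15]. Recent work nearly matches the best factorization mechanism for online and adaptive *linear* queries [NTU26, NT26]. We assume neither linearity nor a bound on the dimension or universe.

**Private prediction:** The predictors of [DF18, NNSY23, Yan26] guarantee small classification error for classes of bounded VC dimension. They do not reproduce the answers of a given model.

**Privacy and online learning:** Private PAC learning is equivalent to online learning [ALMM19, BLM20]. Our equivalence concerns a different quantity, since any single query is always answerable. The Ramsey step follows [ALMM19]. Enumerating an online learner's possible histories is due to [BPS09].

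**Geometry:** Some non-superreflexive spaces have type 2 [Jam78], and so contain no Hamming cubes with uniformly bounded distortion [BMW86]. Embedding the usual hard instance therefore cannot prove Theorem 1.1. Trees and diamonds do embed in these spaces [Bou86, OR17], and we use the norms of [BS75] as in [OR17]. Homology covers were used for embeddings in [AGS12]. Steps 1 and 2 of Theorem 4.2 are close to the question of whether non-trivial Markov type forces superreflexivity. They may overlap with recent work on it, and we claim no priority for them as facts about Banach spaces.

**Other borrowed tools:** Lemma 3.1 uses a form of Ilmanen's insertion lemma [Kry18]. Updating a parameter on its own samples is the recursion behind parametric martingale posteriors [HW23]. The averaging in Section 5 follows [TCKMS22, AL22].

## 2 Background and Preliminaries

Datasets are *neighbors* if they differ in one entry. Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$, and likewise with $P,P'$ exchanged. Throughout,
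$$\epsilon,\gamma\in(0,1],\qquad \delta\in(0,1),\qquad \Lambda=\log(4/\delta).$$
The set of models $W$ is a real Banach space $X$ or its unit ball. A learner $D\mapsto w_D\in W$ is *$\Delta$-stable* if $\|w_D-w_{D'}\|\le\Delta$ for all neighbors.

**Definition 2.1** (Query). A query is a family $q(\cdot\mid w)$, $w\in W$, of positive probability distributions on a finite set, such that $w\mapsto\log q(y\mid w)$ is 1-Lipschitz for every $y$.

**Definition 2.2** (Private and faithful answers). An algorithm holds $w\in W$, receives adaptively chosen queries $q_1,\dots,q_m$, and answers each $q_t$ on arrival with $y_t$.

- It is *private* if, for every analyst, the transcripts on $w,w'$ are $(\epsilon,\delta)$-close whenever $\|w-w'\|\le\Delta$.
- It is *faithful* if, given any history and $q_t$, each answer $y$ has probability between $e^{-\gamma}q_t(y\mid w)$ and $e^\gamma q_t(y\mid w)$.

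Let $m_W(\Delta)$ be the supremum of the $m$ for which a private and faithful algorithm exists.

Privacy here is equivalent to differential privacy when the algorithm is run on the output of any $\Delta$-stable learner. Advanced composition gives $m_W(\Delta)\ge\lfloor c\epsilon^2/(\Lambda\Delta^2)\rfloor$ for an absolute constant $c>0$.

### 2.1 Bounding the Privacy Loss

To prove privacy we may fix a deterministic analyst. It then suffices to show that $P[\log(dP/dP')>\epsilon]\le\delta$ for each ordered pair of nearby models.

**Lemma 2.3.** *Let $y_t$ have conditional law $P_t$ given the past, and let $P'_t$ be another law determined by the past. Suppose $|\log(P_t(y)/P'_t(y))|\le\epsilon/(16\Lambda)$ for all $t,y$. With $\ell_t=\log(P_t(y_t)/P'_t(y_t))$,*
$$\Pr\Big[\sum_t\ell_t>\frac\epsilon2\ \text{ and }\ \sum_t\ell_t^2\le\frac{\epsilon^2}{80\Lambda}\Big]\le e^{-\Lambda}.$$

*Proof.* Put $\theta=4\Lambda/\epsilon$ and $\xi_t=\theta(1-e^{-\ell_t})$. Then $\xi_t$ has conditional mean zero and $|\xi_t|\le2\theta|\ell_t|\le1/2$. Markov's inequality for $\prod_t(1+\xi_t)$ gives $\sum_t(\xi_t-\xi_t^2)\le\Lambda$, except with probability $e^{-\Lambda}$. Since $1-e^{-\ell}\ge\ell-\ell^2$ for $|\ell|\le1$, this implies $\sum\ell_t\le\epsilon/4+5\theta\sum\ell_t^2$. ∎

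We also apply the lemma up to a stopping time, by setting $P'_t=P_t$ afterwards.

### 2.2 Superreflexive Spaces

A space is *superreflexive* if it has an equivalent uniformly convex norm. For $1<s\le2$ and $K\ge1$, call a differentiable function $\Phi$ on a Banach space an *$(s,K)$-potential* if
$$\Phi(0)=0,\qquad\Phi(x)\ge\|x\|^s,\qquad\|\nabla\Phi(x)-\nabla\Phi(x')\|\le K\|x-x'\|^{s-1}.$$
Then $\nabla\Phi(0)=0$ and $\Phi(x)\le K\|x\|^s$. The squared norm of a Hilbert space is a $(2,2)$-potential.

**Theorem 2.4** ([Enf72, Pis75]). *A superreflexive space $X$ is reflexive, and for some $s,K$ both $X$ and $X^*$ have an $(s,K)$-potential.*

The potentials are $s$-th powers of equivalent norms whose moduli of smoothness have power type $s$.

**Theorem 2.5** ([Enf72, BS75]; see [OR17]). *If $X$ is not superreflexive, there is a norm $\|\cdot\|_E$ on finite real sequences with the following properties.*

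1. *Inserting or deleting zeros does not change the norm.*
2. *Replacing two adjacent entries by their sum does not increase it.*
3. *Each finite-dimensional subspace embeds linearly in $X$ with distortion at most 2.*

We also use Dvoretzky's theorem: each finite-dimensional Euclidean space embeds linearly, with distortion at most 2, in every infinite-dimensional Banach space.

## 3 Privately Answering Online Queries on a Stable Model

### 3.1 Smoothing the Queries

We first replace each query by a smooth one, possibly on another space.

**Lemma 3.1.** *Let $Y$ have an $(s,K)$-potential $\Phi$. There is $K_1=K_1(s,K)\ge1$ such that the following holds with $\tau=\gamma/K_1$. Let $\iota:W\to Y$ be any map with*
$$\|w-w'\|\le\tau\big(1+\|\iota w-\iota w'\|^s\big)\quad\text{for all }w,w'.\tag{1}$$
*Then every query $q$ has a version $\tilde q(\cdot\mid\mu)$, $\mu\in Y$, such that for all $w,y$ and all $\mu,\mu'$ within distance 1 of $\iota w$:*

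- *(a) $|\log\tilde q(y\mid\mu)-\log q(y\mid w)|\le\gamma$;*
- *(b) $\|\nabla\log\tilde q(y\mid\mu)\|\le\gamma$;*
- *(c) $\|\nabla\log\tilde q(y\mid\mu)-\nabla\log\tilde q(y\mid\mu')\|\le\gamma\|\mu-\mu'\|^{s-1}$.*

*Proof.* Implicit constants depend only on $s,K$. Fix $y$, put $f=\log q(y\mid\cdot)$, and define
$$f^-(\mu)=\sup_w\{f(w)-\tau-2\tau\Phi(\mu-\iota w)\},\qquad f^+(\mu)=\inf_w\{f(w)+2\tau\Phi(\mu-\iota w)\}.$$
Since $\|\iota w-\iota w'\|^s\le2\Phi(\mu-\iota w)+2\Phi(\mu-\iota w')$, condition (1) gives $f^-\le f^+$.

Write $\partial_hF(\mu)=F(\mu+h)+F(\mu-h)-2F(\mu)$ and $\kappa=4K\tau$. We have $|\partial_h\Phi|\le2K\|h\|^s$. Lower bounds on $\partial_h$ pass to suprema, and upper bounds pass to infima. Hence $\partial_hf^-\ge-\kappa\|h\|^s$ and $\partial_hf^+\le\kappa\|h\|^s$.

Let $\phi$ be the supremum of all $F\le f^+$ that satisfy $\partial_hF\ge-\kappa\|h\|^s$ for every $h$. It is itself such a function, and $\phi\ge f^-$. For fixed $h$, the function $\frac12(\phi(\cdot+h)+\phi(\cdot-h)-\kappa\|h\|^s)$ is another, so it is at most $\phi$. Therefore
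$$|\partial_h\phi|\le\kappa\|h\|^s.$$
Because $f^-\le\phi\le f^+$, the function $\phi$ is bounded on bounded sets, and $|\phi-f(w)|\le9K\tau$ within distance 2 of $\iota w$.

Next fix $\mu$ and let $D_k(h)=2^k(\phi(\mu+2^{-k}h)-\phi(\mu))$. The bound on second differences gives
$$|D_k(h)-D_{k+1}(h)|\le\kappa2^{k(1-s)}\|h\|^s,\qquad D_k(h)+D_k(h')-D_{k+1}(h+h')\to0.$$
The limit of $D_k$ is thus additive and bounded on the unit ball. It is a continuous linear functional $\nabla\phi(\mu)$, and
$$\phi(\mu+h)=\phi(\mu)+\langle\nabla\phi(\mu),h\rangle+O(\tau\|h\|^s).$$
Taking $\|h\|=1$ gives $\|\nabla\phi\|=O(\tau)$ within distance 1 of $\iota w$. Expanding $\phi(\mu'+h)-\phi(\mu')$ about both $\mu$ and $\mu'$, with $\|h\|=\|\mu-\mu'\|$, gives $\|\nabla\phi(\mu)-\nabla\phi(\mu')\|=O(\tau\|\mu-\mu'\|^{s-1})$.

Construct $\phi_y$ in this way for each $y$, and set $\tilde q(y\mid\mu)\propto e^{\phi_y(\mu)}$. Then
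$$\nabla\log\tilde q(y\mid\mu)=\nabla\phi_y(\mu)-\sum_{y'}\tilde q(y'\mid\mu)\nabla\phi_{y'}(\mu).$$
This gives (a) and (b) with $O(\tau)$ in place of $\gamma$. By (b), $\|\tilde q(\cdot\mid\mu)-\tilde q(\cdot\mid\mu')\|_1=O(\tau\|\mu-\mu'\|)$, which gives (c) in the same form. Choose $K_1$ larger than the implicit constants. ∎

Both algorithms below put $x=\iota w$ and draw $y_t\sim\tilde q_t(\cdot\mid\mu_t)$ from a state with $\|\mu_t-x\|\le1$. By (a), **both are faithful**. We write $g_t(\mu)=\nabla\log\tilde q_t(y_t\mid\mu)$.

### 3.2 Superreflexive Norms via Online Learning

Let $X$ be superreflexive, with $s,K$ as in Theorem 2.4, and let $\Psi$ be the potential on $X^*$. Apply Lemma 3.1 with $Y=X$ and $\iota w=w/\tau$. Put $\rho=\Delta/\tau$, $\hat g_t=g_t/\gamma$, and
$$a=\big(\log\tfrac1\Delta\big)^{-\frac{s-1}{2s}},\qquad\eta=\Big(\frac a{2K}\Big)^{\frac1{s-1}},\qquad r=\Big\lceil\frac2{\eta a}\Big\rceil,\qquad R=\Big\lceil\frac{8(r+\Lambda)}{a^2}\Big\rceil.$$
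The algorithm marks at most $2R$ rounds as *checkpoints*. A *recipe* $e$ is a set of at most $r$ past checkpoints, each with a sign. There are at most $J=(4R+1)^r$ recipes. Each defines a direction
$$u_e(x)=\nabla\Psi\Big(\eta\sum_{(t,\sigma)\in e}\sigma\,\hat g_t(x)\Big)\in X.$$

> **Algorithm 1** $\mathcal A_{\sf check}$: Noise in learned directions
>
> Set $\mu\leftarrow x$. For $t=1,\dots,m$:
> 1. Receive $q_t$ and output $y_t\sim\tilde q_t(\cdot\mid\mu)$.
> 2. Toss a coin with heads probability $R/m$. On tails, or if there are already $2R$ checkpoints, go to the next round.
> 3. Mark $t$ as a checkpoint. For every recipe $e$, draw a fresh independent $\xi_e\sim{\sf Lap}(4R\rho/\epsilon)$.
> 4. Set $\mu\leftarrow x+\sum_e\xi_eu_e(x)$. If $\|\mu-x\|>1$, reset $\mu\leftarrow x$.

**Theorem 3.2** (Privacy guarantee for $\mathcal A_{\sf check}$). *Fix $X,\epsilon,\gamma$. For all sufficiently small $\Delta$ and all $\delta$ with $\Lambda\le\log^2(1/\Delta)$, Algorithm 1 is private for*
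$$m=\Big\lfloor\frac{\epsilon^2\log^{1-1/s}(1/\Delta)}{2720\,K^2K_1^2\,\Lambda\Delta^2}\Big\rfloor.$$

*Proof.* Put $B=1+4RJ(\Lambda+\log(2RJ))/\epsilon$. We have $r=O(\sqrt{\log(1/\Delta)})$, and $R$ is polylogarithmic in $1/\Delta$. So $B=\Delta^{-o(1)}$, and for small $\Delta$,
$$R\le m,\qquad 3K\gamma\rho\le\frac\epsilon{16\Lambda},\qquad2KrB\rho^{(s-1)^2}\le a\le1.\tag{2}$$
Fix $x,x'$ with $x-x'=\rho v$ and $\|v\|\le1$. Probabilities refer to the run on $x$.

*An imaginary learner.* Maintain a recipe $e_t$, initially empty. Call round $t$ a *mistake* if
$$|\langle\hat g_t(x),v-u_{e_t}(x)\rangle|>a.$$
If a mistake becomes a checkpoint, add it to the recipe with the sign of this inner product.

Let $\theta$ be the argument of $\nabla\Psi$ in $u_{e_t}(x)$. The quantity $\Psi(\theta)-\langle\theta,v\rangle$ starts at zero and is at least $\|\theta\|^s-\|\theta\|\ge-1$. Each addition lowers it by at least $\eta a-K\eta^s=\eta a/2$. So there are at most $r$ additions. Since the quantity stays nonpositive, $\|\theta\|\le1$ and $\|u_{e_t}(x)\|\le K$.

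*Three unlikely events.* Each of the following has probability at most $e^{-\Lambda}$.

1. There are more than $2R$ heads. This is a Chernoff bound.
2. There are at most $2R$ heads but more than $a^2m$ mistakes. In this case at most $r$ of the coins following the first $\lceil a^2m\rceil$ mistakes are heads. Those coins are independent, with at least $8(r+\Lambda)$ expected heads, so a Chernoff bound applies again.
3. At some checkpoint, $\rho+\sum_e|\xi_e|>B\rho$. This follows from a union bound over at most $2RJ$ Laplace variables.

*Comparing the runs.* Let $P$ be the joint law of the answers, coins and noise on $x$. Let $P'$ be the corresponding law on $x'$, except that at each checkpoint we record the noise after subtracting $\rho$ from the coordinate of the learner's updated recipe. For the fixed pair $x,x'$, that recipe is a function of past answers and coins. This change of record does not affect the law of the answers.

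The Laplace densities contribute at most $2R\cdot\epsilon/(4R)$ to the log-likelihood ratio. Hence
$$\log\frac{dP}{dP'}\le\frac\epsilon2+\sum_t\ell_t,\qquad\ell_t=\log\frac{\tilde q_t(y_t\mid\mu_t)}{\tilde q_t(y_t\mid\mu'_t)}.$$
Unless a reset occurs, the two states are
$$\mu_t=x+\sum_e\xi_eu_e(x),\qquad\mu'_t=x'+\rho\,u_{e_t}(x')+\sum_e\xi_eu_e(x').$$

By (b), (c) and the definition of a potential,
$$\|u_e(x)\|,\ \|u_e(x')\|\le Kr,\qquad\|u_e(x)-u_e(x')\|\le Kr\rho^{(s-1)^2}.$$
Until event 3 occurs, (2) therefore rules out resets in both runs, puts both states within $2KrB\rho$ of $x$, and gives
$$\big\|\mu_t-\mu'_t-\rho(v-u_{e_t}(x))\big\|\le a\rho.$$
In particular $\|\mu_t-\mu'_t\|\le3K\rho$, so $|\ell_t|\le3K\gamma\rho$ for every possible answer.

On the segment between the states, $\hat g_t$ is within $(2KrB\rho)^{s-1}\le a$ of $\hat g_t(x)$. If round $t$ is not a mistake, integrating along this segment gives
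$$|\ell_t|\le\gamma(a\rho+a\rho+3Ka\rho)\le5Ka\gamma\rho.$$
Outside the three events, since $\gamma\rho=K_1\Delta$,
$$\sum_t\ell_t^2\le(25+9)K^2a^2\gamma^2\rho^2m\le\frac{\epsilon^2}{80\Lambda}.$$
Apply Lemma 2.3, stopped at event 3. The privacy loss exceeds $\epsilon$ with probability at most $4e^{-\Lambda}=\delta$. ∎

### 3.3 Polynomial Gains via Self-Training

Now let $Y$ be a Hilbert space, with $s=K=2$.

> **Algorithm 2** $\mathcal A_{\sf self}$: Training on the released answers
>
> Set $\mu\leftarrow x$ and $\lambda=1/(20\gamma\sqrt{m\Lambda})$. For $t=1,\dots,m$:
> 1. Receive $q_t$ and output $y_t\sim\tilde q_t(\cdot\mid\mu)$.
> 2. If $\|\mu-x\|\le1/2$, set $\mu\leftarrow\mu+\lambda g_t(\mu)$.

Each step has length at most $1/20$, so the state stays within distance 1 of $x$.

**Theorem 3.3** (Privacy guarantee for $\mathcal A_{\sf self}$). *Let $\iota$ satisfy (1), and suppose $\|\iota w-\iota w'\|\le\rho$ whenever $\|w-w'\|\le\Delta$. Algorithm 2 is private if*
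$$\rho\le\frac\epsilon{32\Lambda}\qquad\text{and}\qquad m\le\frac{\epsilon^4}{6400^2\,\Lambda^3\gamma^2\rho^4}.$$

*Proof.* Run the algorithm on $x$, and let $\|x'-x\|\le\rho$. Let $\mu'_t$ be the state reached from $x'$ with the same answers. Put $d_t=\mu_t-\mu'_t$ and define $\ell_t$ as before. The privacy loss is $\sum_t\ell_t$.

Stop as soon as $\|\mu_t-x\|>1/4$ or $\|d_t\|>2\rho$. Before then, both runs perform their updates, and $|\ell_t|\le2\gamma\rho$ for every possible answer. By (c),
$$\|d_{t+1}\|^2\le\|d_t\|^2+2\lambda Z_t+4\lambda^2\gamma^2\rho^2,\qquad Z_t=\langle d_t,g_t(\mu_t)-g_t(\mu'_t)\rangle,\tag{3}$$
and $|Z_t|\le4\gamma\rho^2$.

Write $\mathbb E_t$ for expectation over $y_t$ given the past. The gradient of a log-likelihood has mean zero under its own distribution, so
$$\mathbb E_t\,g_t(\mu_t)=0,\qquad\mathbb E_t\big[e^{-\ell_t}g_t(\mu'_t)\big]=0.$$
By (c), $\langle d_t,g_t(\mu'_t)\rangle=\ell_t+b_t$ with $|b_t|\le2\gamma\rho^2$. Consequently
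$$\mathbb E_tZ_t=-\mathbb E_t\big[(1-e^{-\ell_t})(\ell_t+b_t)\big]\le\mathbb E_t\big[-\tfrac12\ell_t^2+2|\ell_tb_t|\big]\le-\tfrac14\mathbb E_t\ell_t^2+16\gamma^2\rho^4.$$
Thus answers that distinguish the two states also pull them together.

The variable $U_t=Z_t+\ell_t^2/4$ satisfies $|U_t|\le5\gamma\rho^2$ and $\mathbb E_tU_t\le16\gamma^2\rho^4$. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$, all its partial sums before stopping are at most $16m\gamma^2\rho^4+5\gamma\rho^2\sqrt{2m\Lambda}$. Summing (3), for every round $k$ before stopping,
$$\|d_{k+1}\|^2+\frac\lambda2\sum_{t\le k}\ell_t^2\le\rho^2\Big(1+32\lambda m\gamma^2\rho^2+10\lambda\gamma\sqrt{2m\Lambda}+4\lambda^2\gamma^2m\Big)\le2\rho^2.\tag{4}$$

The process $\mu_t-x$ is a martingale with increments of norm at most $\lambda\gamma$. The Hilbert-space Azuma inequality [Pin94] gives
$$\Pr\big[\max_t\|\mu_t-x\|>1/4\big]\le2\exp\big(-1/(32m\lambda^2\gamma^2)\big)\le2e^{-\Lambda}.$$
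Outside these events, induction using (4) shows that we never stop, and
$$\sum_t\ell_t^2\le4\rho^2/\lambda=80\gamma\rho^2\sqrt{m\Lambda}\le\epsilon^2/(80\Lambda).$$
Lemma 2.3 finishes the proof, with total failure probability $4e^{-\Lambda}=\delta$. ∎

**Remark.** Suppose $W$ is a Euclidean space and each $\nabla\log q(y\mid\cdot)$ is $(1/\gamma)$-Lipschitz. Then $\iota w=w/\gamma$ and $\tilde q(\cdot\mid\mu)=q(\cdot\mid\gamma\mu)$ already satisfy (a)–(c). Each answer costs one sample and one gradient evaluation.

## 4 Lower Bounds and the Characterization

In this section, $\gamma\le1/500$ and $\delta\le\epsilon/10$. Put $\Delta_1=\Delta/(2\epsilon)$. Apply privacy $\lfloor1/\epsilon\rfloor$ times along a segment. This shows that a private algorithm has $(1,0.28)$-close transcripts on models within distance $\Delta_1$.

### 4.1 Reconstruction from Faithful Answers

Write $d_H$ for Hamming distance. Suppose an estimator $\hat u$ of $u\in\{\pm1\}^N$ has $(1,1/2)$-close laws on adjacent inputs. Flipping one coordinate and averaging over $u$ shows that its mean coordinate error $\pi$ satisfies $1-\pi\le e\pi+1/2$. Hence
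$$\max_u\mathbb E\,d_H(\hat u,u)>0.13N.\tag{5}$$

**Lemma 4.1.** *Let $\Omega\subseteq W$ and $\chi:\Omega\to\{\pm1\}^N$ satisfy*
$$\|w-w'\|\ge80\gamma\min\big\{1,\ d_H(\chi(w),\chi(w'))/\sqrt N\big\}.\tag{6}$$
*By asking a faithful algorithm $m\ge N/\gamma^2$ queries, an analyst can compute $\hat u$ with $\mathbb E\,d_H(\hat u,\chi(w))\le0.09N$ for every $w\in\Omega$.*

*Proof.* For $z\in\{\pm1\}^N$, let $f_z(w)=20\gamma\sin(\langle z,\chi(w)\rangle/\sqrt N)$. By (6), $f_z$ is $\frac12$-Lipschitz on $\Omega$. Extend it to a $\frac12$-Lipschitz function $W\to[-\frac12,\frac12]$. Then $q_z(y\mid w)=(1+yf_z(w))/2$, for $y=\pm1$, is a query.

Ask $q_{z_t}$ for independent uniform $z_t$, and let $\hat u$ be the sign vector of $Z=\frac1m\sum_ty_tz_t$. Put $u=\chi(w)$ and $S=\langle z,u\rangle/\sqrt N$. By symmetry,
$$\mathbb E_z[f_z(w)z]=20\gamma\kappa u/\sqrt N,\qquad\kappa=\mathbb E[S\sin S]\ge\mathbb E[S^2-S^4/6]\ge1/2.$$

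Given the past and $z_t$, the mean of $y_t$ is within $2\gamma$ of $f_{z_t}(w)$. By Bessel's inequality, this bias moves $\mathbb E[y_tz_t\mid\text{past}]$ by at most $2\gamma$ in Euclidean norm. The martingale part of $Z$ has second moment at most $N/m$. Thus
$$\mathbb E\big\|Z-20\gamma\kappa u/\sqrt N\big\|_2^2\le\big(2\gamma+\sqrt{N/m}\big)^2\le9\gamma^2.$$
Each wrong sign contributes at least $100\gamma^2/N$ to this squared norm. ∎

### 4.2 Simulating an Arbitrary Neighbor Graph

The next theorem replaces an embedding of the cube. Each vertex is represented by many models.

**Theorem 4.2.** *Suppose $X$ is not superreflexive. Let $G$ be a finite connected graph with path metric $d_G$, let $\mathcal O$ be a finite set, and let $\zeta>0$. There are $\Omega\subseteq X$ and $\chi:\Omega\to V(G)$ with the following properties.*

1. *$\|w-w'\|\ge d_G(\chi(w),\chi(w'))/48$ for all $w,w'\in\Omega$.*
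2. *Let $M(w)$, $w\in\Omega$, be distributions on $\mathcal O$ that are $(1,\delta')$-close whenever $\|w-w'\|\le1$. Then each vertex $a$ can be assigned a mixture of $\{M(w):\chi(w)=a\}$ so that adjacent vertices receive $(1,\delta'+9\zeta)$-close distributions.*

*Proof.* Let $R\ge1$ be an integer bounding the diameter of $G$, and put $L=R^2$. For a compactly supported, right-continuous step function $F$ on $\mathbb R$, let $\|F\|_E$ be the norm in Theorem 2.5 of its sequence of jumps. This is invariant under increasing changes of variable. Let $\nu(k)$ be the norm of $(1,-1,\dots,1,-1)$ with $k$ pairs. The triangle inequality gives $\nu(2k)\le2\nu(k)$.

**Step 1: Sums that grow linearly along walks.** Write $\bar e$ for the reversal of a directed edge $e$. Give the directed edges pairwise disjoint intervals $[l_e,r_e)$ with $0<l_e<r_e<1$, and put $P_e=[l_e,r_e)+\mathbb Z$.

Choose one direction $e$ of each edge. Let $T_e$ be an increasing piecewise linear bijection of $\mathbb R$ with
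$$T_e(t+1)=T_e(t)+1,\qquad T_e(r_{\bar e})=l_e,\qquad T_e(l_{\bar e}+1)=r_e.$$
Let $F_e$ be the indicator of $P_e\cap[-4L,4L]$. Set $T_{\bar e}=T_e^{-1}$ and $F_{\bar e}=-F_e\circ T_e$. For every directed edge $e$, we then have:

- $T_e$ maps the complement of $P_{\bar e}$ onto $P_e$, and moves each point by less than 2;
- $F_{\bar e}\circ T_e^{-1}=-F_e$ and $\|F_e\|_E=\nu(8L)$;
- $F_e-\mathbf 1_{P_e}$ is constant on $[-4L+2,4L-2]$.

For a walk $e_1,\dots,e_k$ with $k\le L$, let $h_0$ be the identity and define
$$h_i=T_{e_1}\circ\dots\circ T_{e_i},\qquad F=\sum_{i=1}^kF_{e_i}\circ h_{i-1}^{-1}.$$
Deleting a consecutive pair $e,\bar e$ changes neither $F$ nor $h_k$. Let $j$ be the length left after all such deletions. We claim that
$$\|F\|_E\ge j\,\nu(8L)/4,\qquad\text{and}\qquad h_k(0)\ne0\ \text{ if }j\ge1.\tag{7}$$

We may assume $k=j\ge1$. The sets $A_i=h_{i-1}(P_{e_i})$ are nonempty and 1-periodic. Since $e_{i+1}\ne\bar e_i$, they are nested: $A_1\supseteq\dots\supseteq A_j$. We have $h_j(0)\in A_j$, whereas $A_1$ contains no integer. This proves the second claim.

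On $[-2L,2L]$ we have $F=c+\sum_i\mathbf 1_{A_i}$ for a constant $c$. So $F$ equals $c$ at the integers of this interval, and equals $c+j$ somewhere between each two consecutive ones. Merging the jumps between these points gives
$$(c,\ j,-j,\ \dots,\ j,-j,\ -c),$$
with $4L$ middle pairs. This sequence has norm at most $\|F\|_E$. By further merging, so does $(c,0,\dots,0,-c)$. Subtracting gives $j\nu(4L)\le2\|F\|_E$, which proves (7).

**Step 2: A finite graph carrying these sums.** Let $S_0$ consist of $0$ and all jump points of the functions $F_e$. Let $S$ be the finite set of images of $S_0$ under compositions of at most $L$ maps $T_e$. Fix an integer $n_0$, to be specified in Step 4.

Define a graph $G'$ whose vertices are pairs $(a,\varphi)$, where $a\in V(G)$ and $\varphi:S\to[n_0]$ is strictly increasing. Join $(a,\varphi)$ to $(a',\psi)$ if $e=(a,a')$ is an edge and
$$\psi(t)=\varphi(T_et)\quad\text{whenever }t,T_et\in S.$$
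This relation is symmetric. For a step function with jumps in $S$, let $\varphi_*$ form the vector in $\mathbb R^{n_0}$ that has the jump at $t$ in coordinate $\varphi(t)$. Label the directed edge above by the unit vector $\varphi_*F_e/\nu(8L)$. Reversing the edge negates its label.

Along a walk $(a_0,\varphi_0),\dots,(a_k,\varphi_k)$ with $k\le L$, we have $\varphi_i=\varphi_0\circ h_i$ on $S_0$. The labels therefore sum to $(\varphi_0)_*F/\nu(8L)$. By (7), this sum has norm at least $d_G(a_0,a_k)/4$.

If the walk is closed, then $\varphi_0(h_k(0))=\varphi_0(0)$, so $h_k(0)=0$. Then $j=0$ and the labels sum to zero.

**Step 3: The models.** Orient the edges of $G'$ and write $v_f$ for the label of edge $f$. Choose a root in each component, and let $o(b)$ be the root of the component of $b$. Let $Z_b$ be the set of integer flows on $G'$ that carry one unit from $o(b)$ to $b$. It is a coset of the lattice of integer circulations. For $z\in Z_b$, define
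$$\omega(b,z)=\Big(\sum_fz_fv_f,\ \ (z,\ R\,\mathbf 1_{o(b)})\Big).$$
Use the maximum of the $E$-norm of the first component and the Euclidean norm of the second. The point determines $b=(a,\varphi)$, and we give it color $a$.

Consider two points $\omega(b,z)$ and $\omega(b',z')$. If their roots differ, or if $\|z-z'\|_2\ge R$, their distance is at least $R$. Otherwise integrality gives $\|z-z'\|_1\le\|z-z'\|_2^2<L$. The flow $z'-z$ then decomposes into a walk from $b$ to $b'$ and some closed walks, all shorter than $L$, and Step 2 applies to each. In every case, the distance is at least a quarter of the distance between the colors.

It remains to move these points into $X$. Embed the first component by a linear map $J_1$ that multiplies norms by factors in $[\frac12,1]$. Choose finitely many unit functionals that recover the norm on its image within a factor 2. Their common kernel is infinite-dimensional. By Dvoretzky's theorem, the Euclidean component embeds in it by a map $J_2$ with the same bounds. Then
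$$\|J_1\xi\|\le2\|J_1\xi+J_2\xi'\|,\qquad\|J_2\xi'\|\le3\|J_1\xi+J_2\xi'\|.$$
So $(\xi,\xi')\mapsto(J_1\xi+J_2\xi')/2$ multiplies norms by factors in $[\frac1{12},1]$. Identify the points $\omega(b,z)$ with their images, and let $\Omega$ be the set of them. This proves property 1.

**Step 4: Removing the extra information.** Fix $z_b\in Z_b$ for each $b$. Let $Q$ be a large box in a basis of the circulation lattice, and let $M_1(b)$ be the average of $M(\omega(b,z))$ over $z\in z_b+Q$.

For an edge $f$ from $b$ to $b'$, the points $\omega(b,z)$ and $\omega(b',z+\mathbf 1_f)$ are within distance 1. The sets $z_b+\mathbf 1_f+Q$ and $z_{b'}+Q$ differ by a fixed lattice translation. For large $Q$ they overlap in a fraction at least $1-\zeta$, for each of the finitely many edges. Hence $M_1(b)$ and $M_1(b')$ are $(1,\delta'+e\zeta)$-close.

Partition the distributions on $\mathcal O$ into finitely many cells of total variation diameter at most $\zeta$. Identify each $\varphi$ with its range, and color it by the cells containing $M_1(a,\varphi)$, $a\in V(G)$. The number of colors depends on neither $M$ nor $n_0$. By Ramsey's theorem, we can fix $n_0$ in advance so that some set $I\subseteq[n_0]$ of size $2|S|$ has all its $|S|$-subsets of one color.

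Fix $\varphi^*$ with range in $I$, and assign $M_1(a,\varphi^*)$ to $a$. For an edge $e=(a,a')$, choose a strictly increasing map $\vartheta:S\cup T_e(S)\to I$. The vertices $(a,\vartheta|_S)$ and $(a',\vartheta\circ T_e|_S)$ are adjacent in $G'$. Their distributions are within $\zeta$ of those assigned to $a$ and $a'$. The total additive loss is at most $\delta'+9\zeta$, which proves property 2. ∎

### 4.3 Main Theorems

**Theorem 4.3** (Characterization). *Fix $0<\epsilon\le1$, $0<\delta\le\epsilon/10$ and $0<\gamma\le1/500$. Let $X$ be a Banach space.*

1. *If $X$ is superreflexive, then $m_X(\Delta)=\Omega(\Delta^{-2}\log^c(1/\Delta))$ as $\Delta\to0$, for some $c=c(X)>0$.*
2. *Otherwise $m_X(\Delta)\le C\epsilon^2/\Delta^2$ for all $\Delta\le\gamma\epsilon$, where $C$ is an absolute constant.*

*In particular, $\Delta^2m_X(\Delta)\to\infty$ if and only if $X$ is superreflexive.*

*Proof.* Part 1 is Theorem 3.2.

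For part 2, let $N=\lceil(3840\gamma/\Delta_1)^2\rceil$. Apply Theorem 4.2 to the $N$-dimensional cube, with $\mathcal O=\{\pm1\}^N$ and $\zeta=0.02$, and scale $\Omega$ by $\Delta_1$. Property 1 gives (6).

Suppose a private and faithful algorithm answers $m\ge N/\gamma^2$ queries. Let $M(w)$ be the law of the estimate in Lemma 4.1. Property 2 yields an estimator on the cube with $(1,0.46)$-close laws on adjacent inputs and expected error at most $0.09N$. This contradicts (5). Hence $m<N/\gamma^2=O(\epsilon^2/\Delta^2)$. ∎

**Theorem 4.4** (Sharp rates). *Let $\epsilon,\delta,\gamma$ be as above.*

1. *There are absolute constants $c,C>0$ such that, for $1\le p\le2$ and $(\Delta/\gamma)^p\le c\epsilon^2/\Lambda^2$,*
$$\Big\lfloor\frac{c\,\epsilon^4\gamma^{2p-2}}{\Lambda^3\Delta^{2p}}\Big\rfloor\le m_{\ell_p}(\Delta)\le\frac{C\epsilon^{2p}\gamma^{2p-2}}{\Delta^{2p}}.$$
2. *If $W$ is the unit ball of $\ell_p$ or $S_p$, with $1\le p<\infty$, then $m_W(\Delta)=\Theta(\Delta^{-2\min(p,2)})$ as $\Delta\to0$ with the other parameters fixed.*

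*Proof.* Put $\bar p=\min(p,2)$.

*Algorithms.* For $p\le2$, Schoenberg's theorem [Sch38] gives a map of $\ell_p$ into Hilbert space with $\|\iota w-\iota w'\|^2=(\|w-w'\|/\tau)^p$. It satisfies (1). Apply Theorem 3.3 with $\rho^2=(\Delta/\tau)^p$.

For part 2, the Mazur map sends the unit ball of $\ell_p$ or $S_p$ onto that of $\ell_2$ or $S_2$. It is $(\bar p/2)$-Hölder and has a uniformly continuous inverse [Ric15]. Let $\iota$ be a multiple of it so large that $\|w-w'\|>\tau$ implies $\|\iota w-\iota w'\|^2\ge2/\tau$. Since $W$ has diameter 2, condition (1) holds. Apply Theorem 3.3 with $\rho=O(\Delta^{\bar p/2})$.

*Impossibility.* Let a random set $A\subseteq[N]$ contain each index independently with probability $\theta=\Delta_1^{\bar p}$. Map $u\in\{\pm1\}^N$ to the random variable $\frac12\prod_{i\in A}u_i$, in a finite-dimensional $L_{\bar p}$ space. At Hamming distance $h$, the $\bar p$-th power of the distance is
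$$\tfrac12\big(1-(1-2\theta)^h\big)\ge\tfrac13\min(1,\theta h).$$
Embed this configuration in $W$. This is isometric if $p\le2$, and uses a contraction of distortion 2 from Dvoretzky's theorem otherwise. Adjacent vertices are within $\Delta_1$, and all distances are at least $\frac16\min(1,\Delta_1h^{1/\bar p})$. So (6) holds for $N=\lceil(480\gamma/\Delta_1)^{2\bar p}\rceil$. Lemma 4.1 and (5) give $m<N/\gamma^2$. ∎

## 5 Soft-Label Queries for On-Average Stable Learners

Let a deterministic learner map $n'$ i.i.d. examples $D$ to a Euclidean parameter vector $w_D$. It is *$\alpha$-on-average stable* if
$$\frac1{n'}\sum_{j=1}^{n'}\mathbb E\|w_D-w_{D^{(j)}}\|^2\le\alpha^2,$$
where $D^{(j)}$ has its $j$-th example resampled. This is the property studied for SGD in [BTT18]. Assume that the soft label $h_w(z)\in[0,1]$ is 1-Lipschitz in $w$ for every feature vector $z$.

**Theorem 5.1.** *Let $\beta\in(0,1/3)$. There is a $(2\epsilon,\delta)$-differentially private algorithm that uses $kn'$ examples, where*
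$$k=O\Big(\frac{(m\log(2m/\beta))^{1/4}\Lambda^{3/4}+\Lambda+\log(1/\beta)}\epsilon\Big),$$
*and answers $m$ adaptive queries $z_t$. If the learner is $\alpha$-on-average stable, then with probability at least $1-3\beta$ every answer is within $O(\alpha\sqrt{n'})$ of $\mathbb E_D\,h_{w_D}(z_t)$.*

*Proof.* Put $\gamma=4\alpha\sqrt{n'}$; we may assume $\gamma\le1$. Train $w_1,\dots,w_k$ on disjoint sub-samples, and define
$$\omega_i=\max\big\{0,\ |\{j:\|w_i-w_j\|\le2\gamma\}|-0.6k\big\},\qquad A=\sum_i\omega_i,\qquad\bar w=\frac1A\sum_i\omega_iw_i,$$
with $\bar w=0$ if $A=0$. Abort unless $A+{\sf Lap}(2k/\epsilon)\ge k^2/5$.

Otherwise run Algorithm 2 on $\bar w$, with $\Delta=80\gamma/k$ and $\iota w=w/\tau$. For each $z_t$, ask the binary query $q(1\mid w)=(1+h_w(z_t))/3$ a total of $\lceil\log(2m/\beta)/\gamma^2\rceil$ times. Return three times the frequency of ones, minus one. Here $\rho=80K_1/k$, so the stated $k$ meets the conditions of Theorem 3.3.

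*Privacy.* A change of one example changes one model. Its weight is at most $0.4k$ on either dataset, and every other weight changes by at most 1. So $A$ has sensitivity at most $2k$, and the test is $\epsilon$-differentially private. If $A<k^2/10$, it passes with probability at most $\delta$.

Suppose $A\ge k^2/10$. Any two models of positive weight, on either dataset, are within $2\gamma$ of a common unchanged model, and hence within $4\gamma$ of each other. Using primes for the neighboring dataset,
$$A\|\bar w-\bar w'\|=\Big\|\sum_i\omega_i(w_i-\bar w')-\sum_i\omega'_i(w'_i-\bar w')\Big\|\le2k\cdot4\gamma.$$
Thus $\|\bar w-\bar w'\|\le\Delta$, and Theorem 3.3 applies.

*Accuracy.* The Efron–Stein inequality gives $\mathbb E\|w_D-\mathbb Ew_D\|^2\le n'\alpha^2/2=\gamma^2/32$. By the Markov and Hoeffding inequalities, with probability $1-\beta$ at least $0.9k$ models lie within $\gamma$ of $\mathbb Ew_D$. Then $A\ge0.27k^2$, so the test passes with probability at least $1-\beta$. Every model of positive weight is within $2\gamma$ of one of those models, so $\|\bar w-\mathbb Ew_D\|\le3\gamma$.

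By faithfulness and Azuma's inequality, with probability $1-\beta$ every answer is within $O(\gamma)$ of $h_{\bar w}(z_t)$. Finally,
$$|h_{\bar w}(z)-\mathbb E_Dh_{w_D}(z)|\le\|\bar w-\mathbb Ew_D\|+\mathbb E\|w_D-\mathbb Ew_D\|\le4\gamma.\qquad∎$$
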